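# Preview Thresholds for Tracking Control of Nonholonomic Mechanical Systems with Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far ahead a controller must know its reference, for nonholonomic mechanical systems that are fully actuated along the constraint distribution. Controllers may be discontinuous and may use unlimited memory and force. They must be locally stable in configuration and velocity, uniformly over the references. Near a regular singular motion of corank one, we prove that the preview threshold for finite-time tracking is the shortest conjugate time of that motion, provided this is shorter than the horizon. We then consider two-input systems of maximal growth in dimension four or five, on a principal bundle with compact base. For these we find the exact finite-time threshold over all references with bounded velocity, bounded acceleration and a positive minimum speed. If the singular flow also conserves a norm of the adjoint covector, then without a minimum speed no finite preview suffices, even for asymptotic tracking. For a rolling ball, the finite-time and asymptotic thresholds both equal one revolution at the minimum speed.

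## 1 Introduction

A geometric tracking controller for a fully actuated mechanical system needs only the present pose, velocity and acceleration of its reference. This includes sliding mode designs on Lie groups [Gómez Cortés et al., 2019; Espindola and Tang, 2023]. Espindola and Tang [2025] carry such designs to constrained systems on principal fiber bundles. They point out the main obstacle: the adjoint action takes the reference velocity out of the constraint distribution. Their tracking theorem assumes that a suitable constrained kinematic controller exists, and its estimate depends on the reference only through a velocity bound. Their constrained example is the unicycle. This raises the question of whether any controller can give a uniform guarantee for other systems, and what it must know about the reference.

Two kinds of obstruction are known. The first concerns regularity of the feedback. Continuous static feedback cannot stabilize a point [Brockett, 1983], and sufficiently regular time-varying feedback cannot stabilize all feasible trajectories of systems such as the unicycle [Lizárraga, 2004]. These results motivate practical stabilization [Morin and Samson, 2003], but they do not exclude discontinuous or predictive control.

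The second kind concerns controllability. Regular singular curves without conjugate points are rigid [Bryant and Hsu, 1993; Agrachev and Sarychev, 1996], so some errors cannot be removed by a small maneuver along them. Finer descriptions of the end-point map are given by Agrachev and Boarotto [2018] and Boarotto [2026], and the role of singular curves in point stabilization is studied by Rifford and Trélat [2009]. In corank one, this obstruction disappears once the curve passes a conjugate point.

We prove that there is a third obstruction, which concerns information. The maneuver that removes the error lasts at least one conjugate time. If the controller sees less than that, an arbitrarily small smooth change in the unseen part of the reference defeats the maneuver, however often it is attempted. The contributions are the following. Throughout, stability is local, includes the velocity error, and is uniform over the references.

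1. Near a regular singular motion, in any dimension and with any number of inputs, finite-time tracking is impossible with a preview shorter than the conjugate time. In corank one it is possible with any longer preview, if the horizon also exceeds the conjugate time (Theorem 4).
2. For two-input systems of maximal growth in dimension four or five with compact base, we find the exact threshold for finite-time tracking of all references with bounded velocity and acceleration and a positive minimum speed (Theorem 6).
3. Under a conservation assumption, we prove a lower bound on the preview of these systems for asymptotic tracking, with no rate required. The bound tends to infinity as the minimum speed tends to zero (Theorem 8). It is sharp for a rolling ball, a spacecraft with two wheels and a robot with a trailer.

Constructing a reference against a given controller follows an idea of Lizárraga [2004]. Our construction applies the positive extension method of Krein [1940] and Dym and Gohberg [1981] to the second variation.

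Section 2 describes the model and its singular motions. Section 3 proves the local threshold, and Section 4 treats systems with symmetries. Examples and conclusions are in Sections 5 and 6. Two lemmas are proved in the Appendix.

### 1.1 Notation

The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A covector acts on a vector by $\langle\psi;X\rangle$, and $e^{sX}$ is the flow of $X$. A prime on a function denotes $d/ds$. Constants $C$, and those in $O(\cdot)$, do not depend on the small parameters $\epsilon$ and $\delta$.

A quadratic form on a Hilbert space is *coercive* if it dominates a positive multiple of the squared norm. We use two standard facts about bounded forms [Hestenes, 1951].

- **(F1)** A positive definite form that is the sum of a coercive form and a compact form is coercive.
- **(F2)** If $\mathcal P$ is coercive on the kernel of a bounded operator $E$ with closed range, then $\mathcal P+\mu\|E\,\cdot\|^2$ is coercive for large $\mu$.

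## 2 Constrained mechanical systems and singular motions

### 2.1 Motion equations

Let $Q$ have dimension $n$, and let the constraint distribution $\mathcal D$ have a frame $X_1,\dots,X_m$, with $2\le m<n$. If the projected control forces span $\mathcal D$, a preliminary feedback puts the constrained equations [Bloch et al., 1996] in the form
$$
\dot q=\sum_{i=1}^m v_iX_i(q),\qquad \dot v=u. \tag{1}
$$
A *motion* is a solution with locally integrable $u$.

This covers the constrained systems of Espindola and Tang [2025] that have no nonholonomic momentum. One takes $Q=G\times M$ if pose and shape are tracked. One takes $Q=G$ if only the pose is tracked and the connection maps onto a fixed subspace of $\mathfrak g$.

On an interval $[t_0,t_1]$, the *end-point map* sends a continuous $v$ to $q(t_1)$, with $q(t_0)$ fixed. A motion is *singular* if the differential of this map is not onto, and its *corank* is the codimension of the image. The *Hessian* is the second derivative, restricted to the kernel of the differential and paired with a covector that annihilates the image.

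### 2.2 Adapted coordinates

Let $\gamma:[0,T]\to Q$ be a smooth motion with nonvanishing velocity. Passing to a tubular neighborhood, we may regard $\gamma$ as embedded. Choose sections $Y_1,\dots,Y_{m-1}$ of $\mathcal D$ complementary to $\dot\gamma$, and a submanifold $N\supset\gamma$ of codimension $m-1$ transverse to them.

The line field $\mathcal D\cap TN$ has flow-box coordinates $(s,x)$, with $x\in\mathbb R^{n-m}$ and $\gamma(t)=(t,0)$. Give the point $e^{\sum\beta_iY_i}(s,x)$ the coordinates $(s,x,\beta)$. For curves parametrized by $s$, the constraint becomes
$$
x'=a(s,x,\beta)+\sum_i a_i(s,x,\beta)\beta_i',\qquad a=a_i=0\ \text{ when }\beta=0. \tag{2}
$$
For a unit vector $\lambda\in\mathbb R^{n-m}$, define along $\gamma$
$$
B=\partial_\beta a,\qquad R=\tfrac12\partial_\beta^2(\lambda^Ta),\qquad S=\tfrac12\partial_\beta\partial_x(\lambda^Ta).
$$
On a subinterval $J$, the covectors that annihilate the image of the differential are the $p^Tdx$ with $p^TB\equiv0$ on $J$.

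**Definition 2.1 (Regular singular motion).** The motion $\gamma$ is *regular singular* if, for some $\lambda$,
$$
\lambda^TB=0,\qquad \lambda^T\partial_\beta a_i=0,\qquad R>0\qquad\text{along }\gamma.
$$
The last two requirements are the Goh condition and the strong generalized Legendre condition. We say that $\gamma$ has *corank one* if its restriction to every nontrivial subinterval has corank one.

### 2.3 Second variation and conjugate time

For $\beta\in L^2$, set
$$
\zeta_\beta(s)=\int_0^sB\beta,\qquad \mathcal Q(\beta)=\int_0^T\big(\beta^TR\beta+2\beta^TS\zeta_\beta\big)\,ds.
$$
Suppose $|x(0)|\le\delta\le\epsilon$ and $\|\beta\|_{C^1}\le C\epsilon$. Equation (2) gives $|x'|\le C|\beta|$, so $|x|\le\delta+C\|\beta\|$. By Taylor's formula and Definition 2.1,
$$
x'=B\beta+O(\epsilon|\beta|),\qquad \lambda^Tx'=\beta^TR\beta+2\beta^TSx+O\big(\epsilon|\beta|(|\beta|+|x|)\big).
$$
Integration yields
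$$
\begin{aligned}
x(s)-x(0)&=\zeta_\beta(s)+O(\epsilon\|\beta\|),\\
\lambda^T\big(x(T)-x(0)\big)&=\mathcal Q(\beta)+O\big(\delta\|\beta\|+\epsilon\|\beta\|^2\big).
\end{aligned}\tag{3}
$$

For a closed interval $J\subset[0,T]$, let $H_J$ consist of the $\beta\in L^2$ supported in $J$ with $\int B\beta=0$. By (3), $2\mathcal Q$ represents the Hessian on the smooth elements of $H_J$, which are dense.

**Definition 2.2 (Conjugate time).** The conjugate time $\tau_c(\gamma)$ is the infimum of the lengths of the intervals $J$ for which $\mathcal Q$ is not positive definite on $H_J$. It is $\infty$ if there is no such interval.

We will use the Jacobi system with a forcing term $\varphi$:
$$
\zeta'=B\theta,\qquad p'=\varphi-S^T\theta,\qquad \theta=-R^{-1}(S\zeta+B^Tp). \tag{4}
$$
The next fact is classical.

**Lemma 1 (Conjugate intervals).** *Let $\gamma$ be regular singular of corank one. If $\mathcal Q$ is not positive definite on $H_J$, then it takes both signs on $H_{J_1}$ for every closed interval $J_1\supsetneq J$.*

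**Proof.** Positive values occur because $\mathcal Q$ is coercive up to a compact form. Suppose that $\mathcal Q\ge0$ on $H_{J_1}$. Then some nonzero $\theta\in H_J$ minimizes $\mathcal Q$ on $H_{J_1}$. The multiplier rule gives a solution of (4) on $J_1$ with $\varphi=0$ and $\zeta=\zeta_\theta$.

On a subinterval of $J_1\setminus J$ we have $\theta=0$ and $\zeta=0$. There $p$ is a constant with $B^Tp=0$, hence a multiple of $\lambda$. Subtracting this constant from $p$ gives a solution of the linear system (4) that vanishes at a point. Thus $\theta=0$, a contradiction. ∎

## 3 Controller design with preview

### 3.1 Problem formulation

Let $\mathcal R$ be a set of smooth motions, called references, on $[0,T]$ or $[0,\infty)$. For a Riemannian distance $d$, the tracking error is
$$
\mathsf e(t)=d\big(q(t),q_d(t)\big)+|v(t)-v_d(t)|.
$$

**Definition 3.1 (Controller with preview).** A *controller with preview $\tau\ge0$* assigns a motion to each $q_d\in\mathcal R$ and each initial state with $\mathsf e(0)\le\delta_0$, for some $\delta_0>0$. If two references agree up to time $t+\tau$, the motions from a common initial state must agree up to time $t$.

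The controller is *stable* if for each $\epsilon>0$ there is $\delta>0$ such that, for all references, $\mathsf e(0)\le\delta$ implies $\sup_t\mathsf e(t)\le\epsilon$.

No continuity, time invariance or bound on $u$ is required. We consider two problems.

**Problem F: Finite-time tracking.** Find a stable controller with $\mathsf e(t)=0$ for $t\ge T$. For references on $[0,\infty)$, the designer may choose $T$, independently of the reference.

**Problem A: Asymptotic tracking.** Find a stable controller with $\mathsf e(t)\to0$ as $t\to\infty$.

### 3.2 Reaching law

Call a motion on $J=[t_0,t_1]$ *flexible* if it is not singular, or if its end-point map has corank one and an indefinite Hessian. The following is the second-order open mapping argument [Agrachev and Sachkov, 2004, Ch. 20], made uniform in the reference.

**Lemma 2 (Reaching law).** *A flexible motion has a $C^1$ neighborhood $\mathcal U$ and constants $C,\delta_0>0$ with the following property. For each reference in $\mathcal U$ and each state with $\mathsf e(t_0)=\delta\le\delta_0$, there is a motion with $\mathsf e(t_1)=0$ and $\mathsf e+|u-u_d|\le C\sqrt\delta$ on $J$.*

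**Proof.** The differential and the Hessian are continuous in $L^2$. We can therefore choose smooth $\phi_i$, supported in the interior of $J$, which the differential maps to a basis of its image. In the singular case, choose also such $\phi_\pm$ in the kernel, on which the Hessian has sign $\pm$. Let $\chi$ be smooth with $\chi(t_0)=1$ and $\chi(t_1)=0$, and put
$$
v=v_d+\chi\,\big(v(t_0)-v_d(t_0)\big)+\sum_ic_i\phi_i+\rho\,\phi_\pm. \tag{5}
$$

In a chart, project $q(t_1)-q_d(t_1)$ onto the image of the differential. By the implicit function theorem, this projection vanishes for some $c=O(\delta+|\rho|)$, uniformly over nearby references. This settles the nonsingular case, in which $\rho$ is absent.

In the singular case one scalar component $f_\pm(\rho)$ remains, with $f_+(0)=f_-(0)=f_0=O(\delta)$. At the flexible motion, $\partial_\rho^2f_\pm(0)$ is the Hessian evaluated on $\phi_\pm$. Hence $\pm\partial_\rho^2f_\pm\ge2\alpha>0$ for all nearby data.

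If $f_0>0$, then $f_-(\rho)+f_-(-\rho)\le2f_0-2\alpha\rho^2$. So $f_-$ has a zero with $|\rho|\le\sqrt{f_0/\alpha}$. If $f_0\le0$, use $f_+$ in the same way. ∎

### 3.3 Delayed completion

Let $\mathcal H_J$ be the space of pairs $(x,\beta)\in H^1_0(J)\times L^2(J)$, with values in fixed Euclidean spaces. For a matrix kernel $k$, write $(kx)(s)=\int k(s,t)x(t)\,dt$. The next lemma says that a form that is positive on short intervals can be made positive on a long one by a term acting with a delay. It is proved in Appendix A.

**Lemma 3 (Delayed completion).** *Let $\mathcal P$ be the integral over $[0,T]$ of a quadratic form in $(x,x',\beta)$ with continuous coefficients. Suppose that $\mathcal P$ is coercive on $\mathcal H_J$ whenever $|J|\le\ell$, and let $0<\tau_1<\ell$. Then there is a smooth kernel $k$, vanishing for $s-t\le\tau_1$, such that $\mathcal P+2\langle x,kx\rangle$ is coercive on $\mathcal H_{[0,T]}$.*

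The delay also lets us close a loop around an arbitrary controller. Let $\mathcal K$ be the set of smooth functions on $[0,T]$ or $[0,\infty)$ that vanish on $[0,\eta]$ and have $C^l$ norm at most $\epsilon_1$. Suppose that $\mathcal T:\mathcal K\to\mathcal K$ satisfies
$$
f=\tilde f\text{ on }[0,t]\quad\Longrightarrow\quad \mathcal Tf=\mathcal T\tilde f\text{ on }[0,t+\eta]. \tag{6}
$$
Then $\mathcal T^j0$ and $\mathcal T^{j+1}0$ agree on $[0,j\eta]$. The iterates are eventually constant on each bounded interval, and their limit is a fixed point of $\mathcal T$. Continuity of $\mathcal T$ is not needed.

### 3.4 The preview threshold

**Theorem 4 (Preview threshold).** *Let $\gamma:[0,T]\to Q$ be a regular singular motion.*

*(i) If $\tau<\tau_c(\gamma)$, Problem F has no solution with preview $\tau$ on any $C^\infty$ neighborhood of $\gamma$.*

*(ii) If $\gamma$ has corank one and $\tau_c(\gamma)<\min\{\tau,T\}$, Problem F has a solution with preview $\tau$ on a $C^1$ neighborhood of $\gamma$. It satisfies $\mathsf e(t)\le C\sqrt{\mathsf e(0)}$.*

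**Proof.** For (ii), Lemma 1 gives an interval $J$ of length at most $\tau$ on which $\gamma$ is flexible. Apply $u=u_d$ outside $J$ and Lemma 2 on $J$. At the start of $J$ the error is $O(\mathsf e(0))$, and the reference is known on all of $J$.

For (i), choose $\eta>0$ and $\ell$ with $\tau_1:=\tau+2\eta<\ell<\tau_c(\gamma)$.

*Step 1: a delayed linear operator.* By (F1) and (F2), the form
$$
\int\big(\beta^TR\beta+2\beta^TSx+\mu|x'-B\beta|^2\big)\,ds
$$
is coercive on $\mathcal H_J$ for $|J|\le\ell$ and large $\mu$. One $\mu$ suffices, since each such $J$ lies in one of finitely many intervals shorter than $\tau_c(\gamma)$. Lemma 3 gives a kernel $k$ such that $\mathcal Q(b)+2\langle\zeta_b,k\zeta_b\rangle$ is coercive for $b\in H_{[0,T]}$.

For $b\in L^2$, let $Kb=\theta$ be given by (4) with $\varphi=k\zeta_b$ and $\zeta(0)=p(0)=0$. The operator $K$ is bounded from $L^2$ to every $C^l$. The restriction of $Kb$ to $[0,t+\tau_1]$ depends only on that of $b$ to $[0,t]$.

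For $b\in H_{[0,T]}$, equation (4) gives
$$
\mathcal Q(b+\theta)-\mathcal Q(\theta)-\mathcal Q(b)=2\int\big(-p^T\zeta_b'+(\varphi-p')^T\zeta_b\big)\,ds=2\langle\zeta_b,k\zeta_b\rangle.
$$
By (F2), there are therefore $\alpha,C>0$ such that
$$
\mathcal Q(b+Kb)-\mathcal Q(Kb)\ge\alpha\|b\|^2-C|\zeta_b(T)|^2\qquad\text{for all }b\in L^2. \tag{7}
$$

*Step 2: the reference.* Suppose that a controller solves Problem F on a neighborhood of $\gamma$. To $\theta\in\mathcal K$ associate the reference with $s_d=t$, $\beta_d=\theta$ and $x_d(0)=0$. For suitable $l$ and $\epsilon_1$, all these references lie in the neighborhood.

Fix a small $\epsilon$. Start the system at $(s,x,\beta)=(0,\delta\lambda,0)$ with $v(0)=v_d(0)$. By stability, we can choose $0<\delta\le\epsilon$ so that $\mathsf e\le\epsilon$ for all $\theta\in\mathcal K$.

Then $|s(t)-t|+|\dot s-1|\le C\epsilon$ and $s(T)=T$. The motion can thus be parametrized by $s\in[0,T]$. Put
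$$
b(s)=\beta(s)-\theta(s),\qquad \mathcal T\theta=Kb.
$$
Since $|b|\le C\epsilon$, the map $\mathcal T$ preserves $\mathcal K$ for small $\epsilon$.

If two choices of $\theta$ agree on $[0,t]$, the motions agree up to time $t-\tau$. The functions $b$ then agree up to $s=t-\tau-\eta$, which proves (6). We fix $\theta$ with $\theta=Kb$.

*Step 3: contradiction.* Both $\theta=Kb$ and $\beta=b+Kb$ have $C^1$ norm $O(\epsilon)$ and $L^2$ norm $O(\|b\|)$. Apply (3) to both curves and subtract, using $x(T)=x_d(T)$. The first line gives $|\zeta_b(T)|\le\delta+C\epsilon\|b\|$. The second line and (7) give
$$
-\delta=\mathcal Q(b+Kb)-\mathcal Q(Kb)+O\big(\delta\|b\|+\epsilon\|b\|^2\big)\ge(\alpha-C\epsilon)\|b\|^2-C\epsilon\delta.
$$
This is impossible for small $\epsilon$. ∎

**Remark 5 (Relation to rigidity).** The case $\tau_c=\infty$ of part (i) reflects classical rigidity. The new case is $\tau<\tau_c<T$. In corank one, every nearby reference can then be reached when it is known in advance, and $T$ may span arbitrarily many conjugate times. The failure is caused only by the short preview.

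## 4 Control of constrained systems with symmetries

We now ask for a single controller for all references within given bounds.

**Assumption 4.1 (Maximal growth).** The manifold $Q$ is a principal $G$-bundle over a compact base, which may be a point. We have $m=2$ and $n\in\{4,5\}$, and the frame and the distance are $G$-invariant. With
$$
X_3=[X_1,X_2],\qquad X_4=[X_1,X_3],\qquad X_5=[X_2,X_3],
$$
the first three fields are everywhere independent and all five span $TQ$.

For $\sigma\ge0$, let $\mathcal R(\sigma,\Lambda)$ consist of all smooth motions on $[0,\infty)$ with $|v_d|\ge\sigma$ and $|v_d|+|\dot v_d|\le\Lambda$.

### 4.1 Finite-time tracking

Let $\pi:T^*Q\to Q$ be the projection and $h_i(\psi)=\langle\psi;X_i\rangle$. The Hamiltonian fields satisfy $\vec h_ih_j=\langle\psi;[X_i,X_j]\rangle$. On
$$
W=\{\psi\ne0:\ h_1=h_2=h_3=0\}
$$
we have $(h_4,h_5)\ne0$. Define
$$
\nu=\frac{(-h_5,h_4)}{|(h_4,h_5)|},\quad \mathcal X=\nu_1\vec h_1+\nu_2\vec h_2,\quad X_\psi=\nu_1X_1+\nu_2X_2,\quad Y_\psi=-\nu_2X_1+\nu_1X_2,
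$$
where $\nu$ is frozen at $\psi$ in the last two fields. The field $\mathcal X$ is tangent to $W$.

A motion is singular exactly when it has a nonzero adjoint covector with $h_1=h_2=0$. If $v$ never vanishes, differentiation gives $h_3=0$ and then $v_1h_4+v_2h_5=0$. These equations determine the covector up to a factor. Such motions therefore have corank one, and they are the reparametrizations of the curves $s\mapsto\pi(e^{s\mathcal X}\psi)$.

These curves are regular singular. Indeed, $a_1=0$ in (2) when $m=2$, and $R$ is a positive multiple of
$$
\langle\psi;[Y_\psi,[Y_\psi,X_\psi]]\rangle=|(h_4,h_5)|>0.
$$

Let $L(\psi)\in(0,\infty]$ be the supremum of the $\ell$ for which the second variation of this curve is positive definite on $H_{[0,\ell]}$. By Lemma 1, it is also the infimum of the lengths for which the Hessian is indefinite. In particular, it does not depend on coordinates. Set
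$$
L_*=\inf_{\psi}L(\psi),\qquad L^*=\sup_\psi\,\inf_{s\ge0}L(e^{s\mathcal X}\psi),\qquad c=\sup_W|\mathcal X\nu|<\infty.
$$
A singular motion of constant speed $\sigma$ satisfies $|v|+|\dot v|\le\sigma+c\sigma^2$.

**Theorem 6 (Finite-time tracking).** *Let Assumption 4.1 hold, with $\sigma>0$ and $\Lambda>\sigma+c\sigma^2$. Problem F on $\mathcal R(\sigma,\Lambda)$ has a solution with preview $\tau$ if $\sigma\tau>L^*$. It has none if $\sigma\tau<L^*$.*

**Proof.** Let $\sigma\tau>L^*$. The closure of $\mathcal R(\sigma,\Lambda)$ in $C^1_{\rm loc}$ is compact modulo $G$. We claim that each of its elements is flexible on some interval of length $\tau$.

This is clear if one such restriction is nonsingular. Otherwise, the covectors on overlapping intervals agree up to a factor, so the whole motion follows one orbit of $\mathcal X$. Some point of that orbit has $L<\sigma\tau$. The interval of length $\tau$ starting there is flexible, which proves the claim.

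By compactness, finitely many pairs $(J_i,\mathcal U_i)$ from Lemma 2, with their $G$-translates, cover all references. The controller applies $u=u_d$ until the first time at which some $J_i$ begins and the previewed piece lies in a translate of $\mathcal U_i$. It applies Lemma 2 on that interval and $u=u_d$ afterwards. This solves Problem F, with $\mathsf e\le C\sqrt{\mathsf e(0)}$.

Now let $\sigma\tau<L^*$. Choose $\psi$ and $\sigma_1>\sigma$ with
$$
\inf_{s\ge0}L(e^{s\mathcal X}\psi)>\sigma_1\tau,\qquad \sigma_1+c\sigma_1^2<\Lambda.
$$
Suppose that a solution exists with reaching time $T$. The motion $\gamma(t)=\pi(e^{\sigma_1t\mathcal X}\psi)$ on $[0,T+\tau]$ has $\tau_c(\gamma)>\tau$. Every reference sufficiently $C^2$-close to $\gamma$ extends to a member of $\mathcal R(\sigma,\Lambda)$.

The controlled motion on $[0,T]$ does not depend on the extension, and it equals the reference afterwards. We obtain a solution of Problem F on $[0,T+\tau]$ near $\gamma$, contrary to Theorem 4(i). ∎

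### 4.2 Asymptotic tracking

Theorem 6 does not exclude slow convergence. Over an infinite horizon, the uncontrollable error component might also decay by itself. The next assumption rules out this natural decay.

**Assumption 4.2 (Conserved norm).** There is a smooth $G$-invariant function $I:W\to(0,\infty)$, positively homogeneous of degree one, with $\mathcal XI=0$.

This holds if $\mathcal D$ and the vertical distribution span $TQ$ and $\mathfrak g$ has an $\mathrm{Ad}$-invariant inner product, as it does for products of compact and abelian groups. One takes for $I$ the norm of the momentum map, which is nonzero on $W$ and is conserved by Noether's theorem.

The manifold $\mathcal M=\{I=1\}$ is compact modulo $G$. Over a long time the reference may drift away from any fixed singular motion, so we use coordinates that move with it. Write $y=(x,\beta)\in\mathbb R^{n-3}\times\mathbb R$. The following lemma is proved in Appendix B.

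**Lemma 7 (Error dynamics).** *Under Assumptions 4.1 and 4.2, there are invariant fields $\mathcal Y_1,\dots,\mathcal Y_{n-3}$ on $\mathcal M$ that project into $\mathcal D$, and a smooth equivariant map $\Gamma(\psi,w,y)\in Q$, with $w\in\mathbb R$, such that the following hold.*

*(i) $\Gamma(\psi,0,0)=\pi\psi$, and the derivatives of $\Gamma$ in $(w,y)$ at zero complete $X_\psi$ to a basis.*

*(ii) Suppose that*
$$
\psi'=\mathcal X+\sum_i\kappa_i\mathcal Y_i \tag{8}
$$
*and that $\Gamma(\psi(s),w(s),y(s))$ is tangent to $\mathcal D$, with $|w|+|y|\le C\epsilon$ small. Then*
$$
\begin{aligned}
x'&=A_\psi x+B_\psi\beta+O\big(\epsilon(|y|+|\kappa|)\big),\\
w'&=P_\psi(y)+2\kappa^Tx+O\big(\epsilon(|y|+|\kappa|)^2\big).
\end{aligned}\tag{9}
$$
*The matrices $A_\psi,B_\psi$ and the quadratic form $P_\psi$ are smooth and invariant, and $P_\psi(0,1)>0$.*

*(iii) Along an orbit of $\mathcal X$, the second variation on $H_J$ is a positive multiple of $\int_JP_\psi(y)\,ds$, where $x'=A_\psi x+B_\psi\beta$ and $x$ vanishes at the ends of $J$.*

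In (iii) we have $\|x\|\le C|J|\,\|\beta\|$ on short intervals. Hence $L_*>0$.

**Theorem 8 (Asymptotic tracking).** *Let Assumptions 4.1 and 4.2 hold, with $\sigma\ge0$ and $\Lambda>\sigma+c\sigma^2$. If $\sigma\tau<L_*$, Problem A on $\mathcal R(\sigma,\Lambda)$ has no solution with preview $\tau$. In particular, for every $\Lambda>0$, it has no solution on $\mathcal R(0,\Lambda)$ with any finite preview.*

**Proof.** Choose $\sigma_1>\sigma$ with $\sigma_1\tau<L_*$ and $\sigma_1+c\sigma_1^2<\Lambda$. Fix $\psi(0)\in\mathcal M$. If $\|\kappa\|_{C^1}\le\epsilon_1$ and $\epsilon_1$ is small, (8) defines a reference $q_d(t)=\pi\psi(\sigma_1t)$ in $\mathcal R(\sigma,\Lambda)$. Only these references will be used.

Rescale time so that $\sigma_1=1$. Choose $\eta>0$ and $\ell$ with $\tau_1:=\tau+2\eta<\ell<L_*$.

*Step 1: kernels on long blocks.* Put $r=x'-A_\psi x-B_\psi\beta$ and
$$
\hat P_\psi[y]=P_\psi(y)+\mu|r|^2-2\alpha|y|^2.
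$$
By Lemma 7(iii), (F1) and (F2), its integral along an orbit of $\mathcal X$ is coercive on $\mathcal H_{[0,\ell]}$ for large $\mu$ and small $\alpha>0$. Coercivity persists under uniformly small changes of the coefficients. Since $\mathcal M/G$ is compact, one pair $(\mu,\alpha)$ works for all orbits.

We localize as in the IMS formula for Schrödinger operators [Cycon et al., 1987]. Take $\chi\in C_c^\infty(0,2)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$, and set $\chi_j(s)=\chi(s/T-j)$. Fix $T$ so large that
$$
\mu\sum_j(\chi_j')^2\le\alpha.
$$

For each starting point $\psi$, Lemma 3 gives a kernel $k_\psi$ on $[0,2T]$ with delay $\tau_1$. By persistence and compactness, we may choose these kernels from a finite set. After decreasing $\epsilon_1$, we then have
$$
\int_0^{2T}\hat P_{\psi(s)}[y]\,ds+2\langle x,k_{\psi(0)}x\rangle\ge0,\qquad y\in\mathcal H_{[0,2T]}, \tag{10}
$$
along every solution of (8) with $|\kappa|\le\epsilon_1$, from any starting point.

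*Step 2: the reference.* Suppose that a controller solves Problem A. Let $\kappa\in\mathcal K$, with $l=1$, and extend it by zero for $s<0$. Fix a small $\epsilon$, and start the system at $\Gamma(\psi(0),\delta,0)$ with $v(0)=v_d(0)$. Choose $\delta>0$ so that $\mathsf e\le\epsilon$ for all $\kappa\in\mathcal K$.

By Lemma 7(i) and compactness, the map $(s,w,y)\mapsto\Gamma(\psi(s),w,y)$ is a chart of uniform size around each $(t,0,0)$, with uniform $C^2$ bounds. In these charts the motion satisfies
$$
|s(t)-t|+|\dot s-1|+|w|+|y|\le C\,\mathsf e(t).
$$
Thus $w$ and $y$ are functions of $s\in[0,\infty)$. They obey (9) and tend to zero, and $w(0)=\delta$, $y(0)=0$.

Extend $y$ by zero for $s<0$. Let $k_j$ be the kernel $k_{\psi(jT)}$ translated to $[jT,(j+2)T]$, and define
$$
\mathcal T\kappa=\sum_{j\ge-1}\chi_j\,k_j(\chi_jx).
$$
This function is smooth, vanishes for $s\le\tau_1$, and has $C^1$ norm $O(\epsilon)$. So $\mathcal T$ preserves $\mathcal K$ for small $\epsilon$.

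If two choices of $\kappa$ agree on $[0,t]$, the functions $x$ agree up to $s=t-\tau-\eta$. The kernels $k_j$ with $jT\le t$ also agree, and the others contribute only after $t+\tau_1$. Hence (6) holds. We fix $\kappa=\mathcal T\kappa$.

*Step 3: contradiction.* Since $\sum\chi_j^2=1$ and $\sum\chi_j\chi_j'=0$,
$$
\sum_j\hat P_\psi[\chi_jy]=\hat P_\psi[y]+\mu|x|^2\sum_j(\chi_j')^2\le P_\psi(y)+\mu|r|^2-\alpha|y|^2.
$$
Apply (10) to $\chi_jy$ on its block, and sum over $-1\le j<N$. The part of the sum integrated over $[NT,(N+1)T]$ tends to zero as $N\to\infty$, because $y$, $\kappa$ and $x'$ do. With norms taken on $[0,NT]$, we obtain
$$
\int_0^{NT}\big(P_\psi(y)+2\kappa^Tx\big)\,ds\ge\alpha\|y\|^2-\mu\|r\|^2-o(1).
$$

The kernels are causal and belong to a finite set, so $\|\kappa\|\le C\|y\|$ independently of $N$. The first line of (9) then gives $\|r\|\le C\epsilon\|y\|$. Integrating the second line,
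$$
w(NT)-\delta\ge(\alpha-C\epsilon)\|y\|^2-o(1).
$$
For small $\epsilon$ this gives $\liminf_N w(NT)\ge\delta$, contradicting $w\to0$. ∎

## 5 Application examples

When $L$ is constant, $L_*=L^*=L$. Theorems 6 and 8 then give the same threshold $L/\sigma$ for both problems.

### 5.1 Rolling ball and spacecraft with two reaction wheels

Let $E_1,E_2,E_3$ be the standard basis of $\mathfrak{so}(3)$. After a choice of axes, a unit ball rolling on a plane without slipping or twisting obeys
$$
\dot{\mathbf p}=v,\qquad \dot g=g(v_1E_1+v_2E_2),\qquad \dot v=u, \tag{11}
$$
on $Q=G=\mathbb R^2\times SO(3)$. Here $X_3=E_3$, $X_4=-E_2$ and $X_5=E_1$, so both assumptions hold. The functions $h_4$ and $h_5$ are constant along $\mathcal X$. The singular motions are therefore straight lines, and $c=0$.

By rotational symmetry it suffices to consider one line. Write
$$
g=e^{sE_1}e^{x_1E_3}e^{\beta E_2},\qquad \mathbf p=(s+w,\ x_2+\beta).
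$$
The constraint in (11) becomes
$$
x_1'=-\cos x_1\tan\beta,\qquad x_2'=-\sin x_1,\qquad w'=\frac{\cos x_1}{\cos\beta}-1.
$$
The second variation on $[0,\ell]$ is thus
$$
\tfrac12\int_0^\ell\big((x_1')^2-x_1^2\big)\,ds,\qquad x_1(0)=x_1(\ell)=0,\quad \int_0^\ell x_1\,ds=0.
$$
Wirtinger's inequality gives $\|x_1'\|\ge(2\pi/\ell)\|x_1\|$, with equality for $\sin(2\pi s/\ell)$. Hence $L\equiv2\pi$.

**Corollary 9 (Rolling ball).** *For system (11) and $0<\sigma<\Lambda$, Problems F and A on $\mathcal R(\sigma,\Lambda)$ are both solvable if $\tau>2\pi/\sigma$. Both are unsolvable if $\tau<2\pi/\sigma$.*

The same result applies to the spacecraft of Espindola and Tang [2025] with only two wheels and zero momentum, when both attitude and wheel angles are tracked. Its body velocity is $\Omega=-A\dot\phi$, with $A$ constant of rank two. In an orthonormal basis of the image of $A$ this is (11), with $\mathbf p=-A\phi$ modulo a lattice.

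### 5.2 Mobile robot with a trailer

Let $g\in SE(2)$ be the pose of a trailer hitched at unit distance to the axle midpoint of a unicycle. Let $\phi\in\mathbb S^1$ be the unrestricted hitch angle. If $E_1$ and $E_2$ now generate forward motion and rotation, then
$$
X_1=\cos\phi\,E_1+\sin\phi\,E_2,\qquad X_2=\partial_\phi.
$$
We find $X_3=\sin\phi\,E_1-\cos\phi\,E_2$, $X_4=-[E_1,E_2]$ and $X_5=X_1$. The singular motions turn the unicycle in place. Both assumptions hold, with $I=|h_4|$, and $c=0$.

Take $\phi=s$ and $g=\exp(z_1E_1+z_2E_2+w[E_1,E_2])$. To leading order,
$$
z'=v_1(\cos s,\sin s),\qquad w'=\tfrac12(z_1z_2'-z_2z_1').
$$
With $x=-z_1\sin s+z_2\cos s$, this gives $v_1=-x''-x$ and $w'=\tfrac12x(x''+x)$. The second variation is $\tfrac12\int((x')^2-x^2)\,ds$, with $x$ vanishing at the ends. Hence $L\equiv\pi$, and the threshold for both problems is $\pi/\sigma$.

## 6 Conclusions

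Near a regular singular motion of corank one, the conjugate time is the preview threshold for uniformly stable finite-time tracking. Under Assumptions 4.1 and 4.2, no controller with finite preview, including any sliding mode controller, gives uniformly stable asymptotic tracking of all references with bounded velocity and acceleration. For the ball, the two-wheel spacecraft and the trailer, a minimum speed restores solvability, with an explicit threshold.

The positive results are local in the initial error. The negative results use stability of the velocity as well as the configuration, uniformly in the reference. We have not decided what happens exactly at the threshold. The asymptotic threshold also remains open when $L_*<L^*$, and in dimension greater than five.

## Appendix

## A Proof of the completion lemma

Take a uniform grid $t_i=ih$ on $[0,T]$ and an integer $N\ge2$ with $\tau_1<Nh$ and $(N+1)h\le\ell$. Let $\mathcal H^0$ consist of the pairs whose $x$ vanishes at all grid points. The form $\mathcal P$ is coercive on $\mathcal H^0$, since it is coercive on each cell. Hence $\mathcal H_{[0,T]}=\mathcal H^0\oplus\mathcal H^1$, where the $\mathcal P$-orthogonal complement $\mathcal H^1$ is parametrized by the interior values $x(t_i)$.

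An element of $\mathcal H^1$ whose $x$ vanishes at both ends of a cell vanishes on that cell. Indeed, its restriction to the cell lies in $\mathcal H^0$ and is $\mathcal P$-orthogonal to itself. It follows that the block matrix of $\mathcal P|_{\mathcal H^1}$ is positive definite on any set of at most $N$ consecutive indices.

We make the whole matrix positive definite by changing only the blocks with $|i-j|\ge N$. This is the band extension of Dym and Gohberg [1981]. Suppose it has been done for the indices below $j$, where $j>N$. Split $\{1,\dots,j\}$ into $\{1,\dots,j-N\}$, $\{j-N+1,\dots,j-1\}$ and $\{j\}$, and write the matrix as
$$
\begin{pmatrix}M_{11}&M_{12}&M_{13}\\ M_{12}^T&M_{22}&M_{23}\\ M_{13}^T&M_{23}^T&M_{33}\end{pmatrix}.
$$
Its upper left and lower right $2\times2$ block submatrices are positive definite. Replace $M_{13}$ by $M_{12}M_{22}^{-1}M_{23}$. The Schur complement of $M_{22}$ becomes block diagonal with positive definite blocks, which completes the induction.

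We obtain matrices $K_{ji}$ such that
$$
\mathcal P+2\sum_{j-i\ge N}x(t_j)^TK_{ji}\,x(t_i)
$$
is coercive on $\mathcal H_{[0,T]}$. Replace each $x(t_i)$ in the sum by a smooth average over an interval of radius $\rho$. The form changes by $O(\sqrt\rho)\|x\|_{H^1}^2$. For small $\rho$ it remains coercive and $Nh-2\rho>\tau_1$. This gives the kernel $k$. ∎

## B Error dynamics in moving coordinates

*A flow that preserves singular motions.* Let $\vartheta$ be the Liouville form on $T^*Q$. The kernel of $d\vartheta$ on $W$ consists of the combinations of $\vec h_1,\vec h_2,\vec h_3$ tangent to $W$. The matrix $(\vec h_ih_j)_{i,j\le3}$ has rank two, so this kernel is $\mathbb R\mathcal X$.

Since $dI(\mathcal X)=0$, there is a field $\mathcal Z$ on $W$ with $\iota_{\mathcal Z}d\vartheta=-dI$. We make it unique and invariant by taking it orthogonal to $\mathcal X$ in an invariant metric. It is tangent to $\mathcal M$, and Euler's identity gives $\vartheta(\mathcal Z)=I$.

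On $\mathcal M$, therefore, $\vartheta(\mathcal Z)=1$ and $\ker d\vartheta=\mathrm{span}(\mathcal X,\mathcal Z)$. The flow $\Phi_w=e^{w\mathcal Z}$ preserves $\vartheta$ and the line field $\mathbb R\mathcal X$. Moreover, $\ker\vartheta/\mathbb R\mathcal X$ is a symplectic bundle of rank $2n-6$.

*The coordinates.* Put $N_\psi(x)=x_1X_3+x_2(\nu_1X_4+\nu_2X_5)$, omitting the second term if $n=4$. At $\pi\psi$, these vectors span a complement of $\mathcal D$ in $\ker\psi$. Lift $X_1,\dots,X_5$ to invariant fields on $\mathcal M$, and mark lifts with a tilde. Define
$$
F(\psi,y)=e^{\beta\tilde Y_\psi}e^{\tilde N_\psi(x)}\psi,\qquad \Gamma(\psi,w,y)=\pi F(\Phi_w\psi,y).
$$
Since $\langle\psi;\pi_*\mathcal Z\rangle=1$, part (i) of Lemma 7 follows.

*The forcing fields.* Let $\mathcal L=\pi_*^{-1}\mathcal D\subset T\mathcal M$. Brackets of its sections project into $\mathrm{span}(X_1,X_2,X_3)$, so $d\vartheta$ vanishes on $\mathcal L$. The quotient $\mathcal L/\mathbb R\mathcal X$ has rank $n-3$ and is therefore Lagrangian.

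At $y=0$, the vectors $\partial_{x_j}F$ form a basis of $\ker\vartheta/\mathcal L$, and $\partial_\beta F\in\mathcal L$. We can thus choose invariant sections $\mathcal Y_i$ of $\mathcal L$ with
$$
d\vartheta(\mathcal Y_i,\partial_{x_j}F)=2\delta_{ij},\qquad d\vartheta(\mathcal Y_i,\partial_\beta F)=0.
$$

*The equation for $x$.* Let $\bar\psi=\Phi_w\psi$, so that
$$
\bar\psi'=w'\mathcal Z+\Phi_{w*}\Big(\mathcal X+\sum_i\kappa_i\mathcal Y_i\Big).
$$
Tangency of $\pi F(\bar\psi,y)$ to $\mathcal D$ is a system of $n-2$ linear equations for $(w',x')$. It does not involve $\beta'$, because $\pi_*\partial_\beta F\in\mathcal D$. It is uniquely solvable for small $(w,y)$, and the solution is smooth, invariant and affine in $\kappa$.

The part independent of $\kappa$ vanishes at $y=0$, because $\Phi_{w*}\mathcal X\in\mathbb R\mathcal X$. The coefficient of $\kappa$ vanishes at $(w,y)=0$, because $\mathcal Y_i\in\mathcal L$. Taylor's formula gives the first line of (9).

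*The equation for $w$.* Let $\Theta=F^*\vartheta$. Then $\Theta(\partial_\beta)=0$ everywhere, and $\Theta(\partial_{x_j})=0$ at $y=0$. For a vector $V$ tangent to $\mathcal M$, the formula for the exterior derivative gives
$$
\Theta(V)=\vartheta(V)+\sum_jy_j\,d\vartheta(\partial_{y_j}F,V)\big|_{y=0}+O(|y|^2|V|).
$$
Since $\Phi_w$ preserves $\vartheta$ and $\mathbb R\mathcal X$, it follows that
$$
\Theta(\mathcal Z)=1+O(|y|),\qquad \Theta(\Phi_{w*}\mathcal X)=O(|y|^2),\qquad \Theta(\Phi_{w*}\mathcal Y_i)=-2x_i+O(\epsilon|y|).
$$
Every covector in $\mathcal M$ annihilates $\mathcal D$, so the constraint implies
$$
w'\,\Theta(\mathcal Z)+\Theta(\Phi_{w*}\mathcal X)+\sum_i\kappa_i\,\Theta(\Phi_{w*}\mathcal Y_i)+\sum_jx_j'\,\Theta(\partial_{x_j})=0.
$$
Substitute the first line of (9) and solve for $w'$. Collecting in $P_\psi$ the terms quadratic in $y$ at $w=0$, $\kappa=0$ gives the second line. All constants are uniform because $\mathcal M/G$ is compact.

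*The second variation.* For $\kappa=0$, the functions $(s,w,x,\beta)$ are coordinates around a singular motion. They satisfy $\partial_\beta\in\mathcal D$, and $dw=\psi(s)$ along the motion. Straightening the flow on $\{\beta=0\}$ turns them into adapted coordinates with the same $s$ and $\beta$.

By (9), $2\int_JP_\psi(y)\,ds$ is the Hessian for the covector $\psi$, on variations with fixed ends. By (3), $2\mathcal Q(\beta)$ is the same Hessian, up to the positive normalization of the covector. This proves (iii). Comparing the coefficients of $\beta^2$ shows that $P_\psi(0,1)$ is a positive multiple of $R$, which completes the proof of (ii). ∎
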